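# Bias cancellation and overfitting in supervised single-index factor regression with isotropic Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Expression quantitative trait loci (eQTL) studies often summarize many correlated SNPs by a few latent factors. Liu, Lin, Liu, Ma, Wei and Li let the response take part in estimating these factors, by maximizing a kernel conditional likelihood minus $w$ times the principal component loss. We determine what this supervision does to the estimated index. We assume one index, an unknown link, smooth densities with exponential-type tails, and $p$ covariates with independent $N(0,\sigma^2)$ noise. The kernel is smooth and positive, and its bandwidth satisfies $n^{-1/6+\varepsilon}\le b\le n^{-1/8-\varepsilon}$ and $pb^2\to\infty$.

When $wpb^2$ exceeds a constant, every global maximizer has the efficient influence function and a bias equal to $\{\sigma^2-1/(2w)\}/p$ times an explicit vector. The weight $w=1/(2\sigma^2)$, which can be estimated, therefore cancels the bias caused by estimating the factors. With this weight and a suitable bandwidth, the estimator is efficient as soon as $p$ exceeds $n^{1/4}$ by a power of $n$. When the bias vector is nonzero, the unsupervised estimator needs $p\gg n^{1/2}$, and a vanishing weight in the above range needs $wp\gg n^{1/2}$. When $wp\to\infty$ but $wpb^2\to0$, the fitted log-likelihood per subject diverges, even if the response is pure noise.

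*Key words and phrases:* Bias and efficiency; de Bruijn's identity; Incidental parameters; Latent variables; Supervised dimension reduction.

## 1 Introduction

The SNPs near a gene are numerous and strongly correlated, and their individual effects on its expression are small. A natural model lets a few latent factors drive the $p$ SNPs and lets the expression depend on an index of those factors through an unknown link. Fan et al.[2], Jiang et al.[3] and Luo et al.[4] fit such models in two steps. They extract principal components and then treat them as observed regressors. Liu et al.[1] instead estimate the factors and the index together, with a weight $w$ that balances the fit to the response against the fit to the SNPs.

The efficiency theorem of [1] assumes $\sqrt n/p\to0$ and $wp\to\infty$. Its limit law does not involve $w$, and it covers weights so large that the response has no influence on the factors. It therefore does not say what supervision contributes. There is also a reason for concern, since each response first moves its own regressor and is then regressed on it. We ask what this does to the estimator, and whether there is a correct amount of supervision.

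Related questions have been studied when the regression function has a known form. In linear factor-augmented regression, the error in the factors is negligible if $\sqrt n/p\to0$[5], and otherwise it causes a bias[6]. Battaglia et al.[7] remove a similar bias from linear regressions on generated variables, by an explicit correction or by a joint parametric likelihood. Small measurement errors can be corrected in a given density or moment function[8,9], and incidental parameters can be handled by orthogonalizing a given likelihood[10]. Maximizing over the latent regressors works for a straight line with a known variance ratio[11]. For nonlinear parametric models it generally leaves a bias of the order of the error variance[12,13]. One would thus expect supervision to leave a bias of order $1/p$. We know of no earlier efficiency result for this factor model with an unknown link that allows $p\ll\sqrt n$.

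We show that this expectation fails when the link is estimated nonparametrically. Our results concern one index and isotropic Gaussian noise of variance $\sigma^2$, under the smoothness and bandwidth conditions of Section 4.

First, once $wpb^2$ exceeds a constant, where $b$ is the bandwidth, supervision leaves the asymptotic variance unchanged. It replaces the factor $\sigma^2/p$ in the bias of the two-step estimator by $\{\sigma^2-1/(2w)\}/p$. Second, the weight $w=1/(2\sigma^2)$ cancels this bias for all links and factor distributions that satisfy our conditions. It lowers the number of covariates needed for efficiency from $n^{1/2}$ to $n^{1/4+\varepsilon}$, with no correction term. The tuning criterion of [1] finds this weight if it is maximized over an interval instead of a grid. Third, the lower limit on $wpb^2$ is sharp up to a constant, because below it the criterion overfits.

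The cancellation comes from two opposite effects. Noise in the estimated index lowers its mutual information with the response, at a rate given by a Fisher information. This is de Bruijn's identity[14]. Moving the index towards the response at a quadratic cost raises the mutual information, at a rate given by the same Fisher information. The relation between heat flow and quadratically penalized entropy steps is due to Jordan et al.[15]. Our work is to show that the kernel criterion, maximized over all factors and loadings, reproduces this balance with an error below $n^{-1/2}$ in the index.

Section 2 gives the model and the estimator. Section 3 reduces the optimization and describes the tuning rule. Section 4 states the results, Section 5 gives an example, and Section 6 discusses limitations. All proofs are in the Supplementary Materials that follow.

## 2 Model and Estimation

We observe independent copies $(y_i,x_i)\in\mathbb R\times\mathbb R^p$, $i=1,\dots,n$, from

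$$x_i=Bh_i+u_i,\qquad u_i\sim N(0,\sigma^2I_p),\tag{1}$$

$$y_i=\psi(\beta_0^{\mathrm T}h_i,\epsilon_i).\tag{2}$$

Here $h_i\in\mathbb R^q$, $u_i$ and $\epsilon_i$ are independent, and $\psi$ is unknown. The number of factors $q\ge2$ is known. The quantities $q$, $\sigma^2>0$ and the law of $(y_i,h_i)$ are fixed, while $p$ grows with $n$. We normalize by $B^{\mathrm T}B=pI_q$ and $|\beta_0|=1$, and leave the covariance of $h_i$ unrestricted. Liu et al.[1] use the other customary normalization, which standardizes the factors.

Let $X$ be the $n\times p$ matrix of covariates and $K_b=K(\cdot/b)/b$. For $v\in\mathbb R^n$, the kernel conditional log-likelihood is

$$L(v)=\sum_{i=1}^n\log\frac{\sum_{j=1}^nK_b(y_i-y_j)K_b(v_i-v_j)}{\sum_{j=1}^nK_b(v_i-v_j)}.$$

With one index and a common bandwidth, the criterion of [1] is

$$l_w(A,H,\gamma)=L(H\gamma)-w\|X-HA^{\mathrm T}\|_F^2.\tag{3}$$

Let $(\widehat A,\widehat H,\widehat\gamma)$ be any global maximizer over $A^{\mathrm T}A=pI_q$, $H\in\mathbb R^{n\times q}$ and $|\gamma|=1$. The value $w=\infty$ denotes the unsupervised estimator, which maximizes $L(H\gamma)$ among the principal component fits $(A,H)$.

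The SNP effects used in [1,3] are $\alpha=B(B^{\mathrm T}B)^{-1}\beta_0=B\beta_0/p$. We set

$$\widehat\alpha_w=\widehat A\widehat\gamma/p,\qquad \widehat\beta_w=B^{\mathrm T}\widehat\alpha_w/|B^{\mathrm T}\widehat\alpha_w|.$$

Thus $\widehat\beta_w$ is the fitted index expressed in the coordinates of the true factors, and it does not depend on how the fitted factors are rotated. The sign is not identified, and we choose it so that $\widehat\beta_w^{\mathrm T}\beta_0\ge0$.

## 3 Implementation

### 3.1 Profiling out the factors

Two small numbers govern the problem:

$$\tau=\frac{\sigma^2}{p},\qquad \kappa=\frac1{2wp}.$$

The first is the noise variance in a least squares factor score. The second measures the strength of supervision. Define $L_0=L$ and

$$L_\kappa(v)=\max_{\delta\in\mathbb R^n}\Big\{L(v+\delta)-\frac{|\delta|^2}{2\kappa}\Big\}.\tag{4}$$

Let $\mathrm{RSS}_0$ be the residual sum of squares of the rank-$q$ principal component fit. For a unit vector $a\in\mathbb R^p$, let $\mathrm{RSS}_0+R(a)$ be the least residual sum of squares among $q$-dimensional loading spaces that contain $a$.

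**Proposition 1.** *Let $K$ satisfy Condition (C1) below. Then $\widehat a=\sqrt p\,\widehat\alpha_w$ maximizes*

$$L_\kappa(Xa/\sqrt p)-wR(a)\tag{5}$$

*over unit vectors $a$, with the convention $\infty\cdot0=0$. There is a constant $C_K$, depending only on $K$, such that for*

$$w\in\mathcal W_n=[\,C_K/(pb^2),\ \infty\,]$$

*the maximizer in (4) is unique for all data. It equals $\kappa G$, where $G$ is the fixed point of the contraction $G\mapsto\nabla L(v+\kappa G)$.*

### 3.2 Tuning

Liu et al.[1] select $w$ by maximizing

$$\max_{A,H,\gamma}l_w(A,H,\gamma)+\frac{np}{2}\log w\tag{6}$$

over a grid of values $p^{-t}$ with $0\le t<1$. We let $\widehat w$ maximize (6) over all finite $w\in\mathcal W_n$.

## 4 Theoretical Properties

Call a probability density $g$ *regular* if it is positive and smooth, every derivative of $\log g$ of order at least one is bounded, and $g(z)\le Ce^{-c|z|}$ for some $c,C>0$. We use the following conditions.

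(C1) The kernel $K$ is an even regular density.

(C2) The vector $(y,h)$ has a regular density, and $y$ is not independent of $h$.

(C3) For some $\varepsilon>0$, $n^{-1/6+\varepsilon}\le b\le n^{-1/8-\varepsilon}$, and $pb^2\to\infty$.

The logistic kernel satisfies (C1). Condition (C2) allows logistic or hyperbolic tails, but not Gaussian tails. It imposes no linearity condition on the factors. A bandwidth satisfying (C3) exists whenever $p\ge n^{1/4+\varepsilon_0}$ for some $\varepsilon_0>0$, and there is no upper limit on $p$.

Let $V=\beta_0^{\mathrm T}h$, let $f(y\mid v)$ be the conditional density of $y$ given $V=v$, and let $s(y,v)=\partial_v\log f(y\mid v)$. Let the columns of $Q$ form an orthonormal basis of $\beta_0^\perp$. Put

$$r(v)=E(Q^{\mathrm T}h\mid V=v),\qquad S=s(y,V)\{Q^{\mathrm T}h-r(V)\},$$

$$\mathcal I=E(SS^{\mathrm T}),\qquad \mu=E\{s(y,V)^2\,r'(V)\}.$$

When $h$ is observed and $f$ is unknown, $S$ is the efficient score for the index and $\mathcal I$ is the efficient information[16,17]. We call an estimator *efficient* if it attains the corresponding limit law. The matrix $\mathcal I=E\{E(s^2\mid V)\operatorname{var}(Q^{\mathrm T}h\mid V)\}$ is positive definite under (C2).

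**Theorem 1.** *Assume (1), (2) and (C1)–(C3). Uniformly over $w\in\mathcal W_n$ and over the global maximizers of (3),*

$$\widehat\beta_w-\beta_0=Q\mathcal I^{-1}\Big\{\frac1n\sum_{i=1}^nS_i+\frac1p\Big(\sigma^2-\frac1{2w}\Big)\mu\Big\}+o_p(n^{-1/2}).\tag{7}$$

*The bias passes to the SNP effects. With the same uniformity,*

$$p^{-1/2}\,|\,p\widehat\alpha_w-B\widehat\beta_w-Z\,|=o_p(n^{-1/2}),$$

*where $Z$ does not depend on $w$, is centered Gaussian given $\{(y_i,B^{\mathrm T}x_i)\}_{i\le n}$, and satisfies $p^{-1/2}|Z|=O_p(n^{-1/2})$.*

**Theorem 2.** *Assume the conditions of Theorem 1.*

*(a) For $w=1/(2\sigma^2)$, and also for $w=\widehat w$,*

$$\sqrt n(\widehat\beta_w-\beta_0)\to N(0,Q\mathcal I^{-1}Q^{\mathrm T})\quad\text{in distribution}.\tag{8}$$

*(b) Suppose $\mu\ne0$. For a deterministic sequence $w\in\mathcal W_n$, (8) holds if and only if $\sqrt n\,|\sigma^2-1/(2w)|/p\to0$. For $w=\infty$ this means $p/\sqrt n\to\infty$. For $w\to0$ it means $wp/\sqrt n\to\infty$.*

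**Theorem 3.** *(a) Under the conditions of Theorem 1, $n^{-1}L(\widehat H\widehat\gamma)\to E\log f(y\mid V)$ in probability, uniformly over $w\in\mathcal W_n$.*

*(b) Assume only (C1) and $1\le2wp\le b^{-2}$. For every data set, every global maximizer satisfies*

$$\frac1nL(\widehat H\widehat\gamma)\ge\frac12\log\frac1{2wpb^2}-\log\Big(1+\frac1n\sum_{i=1}^n|y_i|\Big)-C,$$

*where $C$ depends only on $K$. If $E|y|<\infty$ and $wpb^2\to0$, the left side diverges in probability, even when $y$ is independent of $x$.*

**Remark 1.** If $\mu\neq0$, supervision reduces the bias term in (7) exactly when $1/(4\sigma^2)<w<\infty$. A grid of weights $w\le1$ can miss this range. For example, if $\sigma^2=0.1$, the correct weight is $5$, and every $w\le1$ gives at least four times the unsupervised bias. If both $p$ and $wp$ are much larger than $\sqrt n$, the supervised and unsupervised estimators are equivalent to first order.

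**Remark 2.** The requirements $\sqrt n/p\to0$ and $wp\to\infty$ do not give root-$n$ consistency in our setting. Take $p=n$, $b=n^{-1/7}$ and $w=p^{-2/3}$. Then $w\in\mathcal W_n$ for large $n$, and the error has exact order $n^{-1/3}$ if $\mu\ne0$. Liu et al.[1] assume compactly supported kernels and densities bounded away from zero, and they normalize differently. This example therefore lies outside the formal hypotheses of their Theorem 2.

**Remark 3.** Tweedie's formula[18] gives an informal reason why an unknown link helps. If $v$ is the index observed with $N(0,\tau)$ noise and $\bar g$ is its density, then $E(V\mid y,v)\approx v+\tau s(y,v)+\tau(\log\bar g)'(v)$. Supervision moves $v$ to approximately $v+\kappa s(y,v)$. At $\kappa=\tau$ the two differ by a function of $v$ alone, which a nonparametric link absorbs.

## 5 An Example

Let $h$ have density proportional to $\exp\{-(1+h^{\mathrm T}\Sigma^{-1}h)^{1/2}\}$, with $\Sigma$ positive definite. Let $y=\psi_0(V)+\epsilon$, where $\epsilon$ is standard logistic and $\psi_0$ is nonconstant with bounded derivatives of every positive order. Then (C2) holds.

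Since $h$ is elliptical, $r(v)=vQ^{\mathrm T}\Sigma\beta_0/(\beta_0^{\mathrm T}\Sigma\beta_0)$. The logistic location family has Fisher information $1/3$, so

$$\mu=\frac{E\{\psi_0'(V)^2\}}{3}\,\frac{Q^{\mathrm T}\Sigma\beta_0}{\beta_0^{\mathrm T}\Sigma\beta_0}.$$

Thus $\mu\ne0$ unless $\beta_0$ is an eigenvector of $\Sigma$. In this family the bias is present whenever the index mixes factors of unequal strength, although the linearity condition holds.

## 6 Discussion

In the model studied here, supervision acts as a bias correction. Its proper strength is determined by the noise level, and too much of it first reverses the bias and then causes overfitting.

We have treated one index and isotropic Gaussian noise. With unequal noise variances, the noise in an index depends on its direction, and we do not expect a single weight to cancel the bias. Discrete genotypes are also outside (1). Our theorems concern global maximizers of (3), and we have not analyzed the alternating algorithm of [1]. Finally, we do not claim that $n^{1/4}$ covariates are necessary for other estimators.

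## Supplementary Materials

Constants $c,C>0$ may change from line to line, and $\|\cdot\|$ is the operator norm. We write $P_n$ and $P$ for empirical and true expectations.

We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if for all $\varepsilon',D>0$ we have $\Pr(|\xi|>n^{\varepsilon'}\zeta)\le n^{-D}$ for large $n$, uniformly in any indices. Such bounds can be combined over polynomially many indices. By a net argument, a bound that is at least a fixed negative power of $n$ then holds for the supremum over a compact finite-dimensional parameter set, provided the Lipschitz constant is $\prec n^C$.

Put $\zeta=1/(nb^2)$. Under (C3) and for $w\in\mathcal W_n$,

$$\kappa+\tau\le Cb^2,\qquad b^2n^{-1/2}\le\zeta,\qquad b^4\le\zeta/b^2\le n^{-6\varepsilon}b^2,\qquad b^4+\zeta/b\le2n^{-1/2-3\varepsilon}.\tag{9}$$

### S1 Deterministic bounds and proof of Proposition 1

Consider points $z_1,\dots,z_n\in\mathbb R^m$, $m\in\{1,2\}$, with last coordinates $v_i$. We also write $K$ and $K_b$ for the product kernels, and set

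$$\widehat g=\frac1n\sum_jK_b(\cdot-z_j),\qquad \mathcal E_m=\sum_i\log\widehat g(z_i).$$

Then $L=\mathcal E_2-\mathcal E_1$, with $z_i=(y_i,v_i)$ in the first term and $z_i=v_i$ in the second.

**Lemma 1.** *Under (C1), $|\partial\mathcal E_m/\partial v_i|\le C/b$. There is a constant $C_K$ such that, for $0<\kappa\le b^2/(2C_K)$, the objective in (4) is strongly concave with modulus $1/(2\kappa)$. For $0\le\kappa\le b^2/(2C_K)$, the gradient $G=\nabla L_\kappa$ solves $G=\nabla L(v+\kappa G)$ and satisfies*

$$\|D^kG[\delta_1,\dots,\delta_k]\|_\infty\le C_kb^{-k-1}\prod_{j\le k}\|\delta_j\|_\infty\quad(k\ge0),\qquad \|\nabla^2L_\kappa\|\le Cb^{-2}.\tag{10}$$

*All constants depend only on $K$ and $k$.*

*Proof.* We start with a covering argument familiar from kernel regression[19]. Partition $\mathbb R^m$ into cubes of side $b$. Let $n_i$ count the points in the cube of $z_i$, and put $k_{ij}=K\{(z_i-z_j)/b\}$. Positivity of $K$ gives the first bound below. Summing cube by cube and using the decay of $K$ gives the second:

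$$\sum_jk_{ij}\ge cn_i,\qquad \sum_i\frac{k_{ij}}{n_i}\le C.\tag{11}$$

Hence the weights $\omega_{ij}=k_{ij}/\sum_lk_{il}$ have row sums $1$ and column sums at most $C$. With $\chi_{ij}=(K'/K)\{(v_i-v_j)/b\}$,

$$b\,\frac{\partial\mathcal E_m}{\partial v_i}=\sum_j(\omega_{ij}+\omega_{ji})\chi_{ij},$$

$$b\,D\omega_{ij}[\delta]=\omega_{ij}\Big\{\chi_{ij}(\delta_i-\delta_j)-\sum_l\omega_{il}\chi_{il}(\delta_i-\delta_l)\Big\}.$$

The function $K'/K$ and its derivatives are bounded. By induction, $|D^k\omega_{ij}[\delta_1,\dots,\delta_k]|\le C_kb^{-k}\omega_{ij}\prod_l\|\delta_l\|_\infty$. This proves the gradient bound and the first part of (10) for $\kappa=0$.

Choose $C_K$ so that the $\ell^\infty$ operator norm of $\nabla^2L$ is at most $C_K/b^2$. By symmetry, the same bound holds for $\|\nabla^2L\|$. If $\kappa\le b^2/(2C_K)$, then $\kappa\nabla^2L$ has norm at most $1/2$ in both senses. This gives strong concavity and the contraction property. The first-order condition and the envelope theorem give the equation for $G$.

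Differentiating that equation gives $DG=(I-\kappa\nabla^2L)^{-1}\nabla^2L$, evaluated at $v+\kappa G$, and the inverse has norm at most $2$. Repeated differentiation, with $\kappa\le Cb^2$, gives (10). ∎

We also have $\partial_\kappa L_\kappa=|G|^2/2$ and $\partial_\kappa G=(\nabla^2L_\kappa)G$. Together with (10), these supply the Lipschitz bounds for the net arguments below.

*Proof of Proposition 1.* Let $\Pi_A$ be the projection onto the columns of $A$, and let $a=A\gamma/\sqrt p$. Then

$$\|X-HA^{\mathrm T}\|_F^2=\|X(I-\Pi_A)\|_F^2+p\|H-XA/p\|_F^2.$$

Among matrices with $H\gamma=Xa/\sqrt p+\delta$, the last term is minimized by $H=XA/p+\delta\gamma^{\mathrm T}$, with value $p|\delta|^2$. Maximizing over $\delta$, and then over loading spaces containing $a$, gives (5) up to a constant. The maxima are attained because $L$ is continuous and bounded above. The remaining claims follow from Lemma 1. ∎

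### S2 The kernel log-likelihood of an independent sample

**Lemma 2.** *Assume (C1) and (C3). Let $z_1,\dots,z_n$ be independent with a regular density $g$ on $\mathbb R^m$, $m\le2$, and put $g_b=K_b*g$. Uniformly over densities with the same regularity constants,*

$$\frac1n\mathcal E_m=P_n\log g+\int g\log\frac{g_b}{g}+O_\prec(\zeta),\tag{12}$$

$$\frac1n\sum_i\Big\{\frac{\partial\mathcal E_m}{\partial v_i}-\partial_v\log g(z_i)\Big\}^2\prec\frac{\zeta}{b^2}.\tag{13}$$

*Proof.* Regularity gives $g(z')\le e^{C|z-z'|}g(z)$. Since $K$ is even,

$$\frac{g_b(z)}{g(z)}-1=b^2\int K(u)\int_0^1(1-t)\frac{u^{\mathrm T}\nabla^2g(z-tbu)u}{g(z)}\,dt\,du.\tag{14}$$

This function and its gradient are therefore $O(b^2)$ uniformly in $z$.

*Step 1: pointwise bounds.* Define

$$\eta(z)^2=\min\Big\{1,\frac1{nb^mg(z)}\Big\},\qquad \mathcal D=\{\eta<1\},\qquad \eta_i=\eta(z_i).$$

The exponential tail gives $P\eta^2\le C\zeta\log^2n$, and Bernstein's inequality gives $P_n\eta^2\prec\zeta$.

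Suppose $|\phi(z,z')|\le Cb^{-m}e^{-c|z-z'|/b}/g(z)$. For $z\in\mathcal D$, both $\sup|\phi(z,\cdot)|$ and $P\phi(z,\cdot)^2$ are at most $Cn\eta(z)^2$. Bernstein's inequality then gives

$$(P_n-P)\phi(z,\cdot)\prec\eta(z),\qquad z\in\mathcal D.\tag{15}$$

The same bound holds for centered partial sums divided by $n$. It also holds at $z=z_i\in\mathcal D$, by conditioning on $z_i$, since the $i$th term contributes $O(\eta_i^2)$.

Put $e_i=\widehat g(z_i)/g_b(z_i)-1$. By (15), $e_i\prec\eta_i$ when $z_i\in\mathcal D$. The contribution of $z_i$ to $\widehat g(z_i)$ gives $1+e_i\ge c\eta_i^2$ for every $i$. Using the first fact when $\eta_i\le n^{-\varepsilon'}$ and the second otherwise, we obtain for every $i$

$$\frac1{1+e_i}\prec1,\qquad \frac{e_i}{1+e_i}\prec\eta_i.\tag{16}$$

*Step 2: proof of (13).* We have

$$\frac{\partial\mathcal E_m}{\partial v_i}=\frac{\partial_v\widehat g(z_i)}{\widehat g(z_i)}+\frac1n\sum_l\frac{\partial_vK_b(z_i-z_l)}{g_b(z_l)}\Big(1-\frac{e_l}{1+e_l}\Big).$$

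Let $z_i\in\mathcal D$. By (14)–(16), the first term is $\partial_v\log g(z_i)+O_\prec(b^2+\eta_i/b)$. By (15), the sum without its last factor is

$$K_b*\partial_v(g/g_b)(z_i)+O_\prec(\eta_i/b)=O_\prec(b^2+\eta_i/b).$$

For the remaining part, use (16) and apply (15) to

$$\phi(z,z')=\frac{b\,|\partial_vK_b(z-z')|\,\eta(z')}{g_b(z')\,\eta(z)}.$$

This function has the required envelope and a bounded mean, so the remaining part is $O_\prec(\eta_i/b)$.

If $z_i\notin\mathcal D$, Lemma 1 gives the bound $C/b=C\eta_i/b$. Thus every difference in (13) is $O_\prec(b^2+\eta_i/b)$. Averaging the squares and using (9) proves (13).

*Step 3: proof of (12).* Write

$$n^{-1}\mathcal E_m=P_n\log g+P_n\log(g_b/g)+n^{-1}\sum_i\log(1+e_i).$$

The second term differs from its mean by $O_\prec(b^2n^{-1/2})$. If $z_i\notin\mathcal D$, then $|\log(1+e_i)|\le C(\log n+|z_i|)\prec1=\eta_i^2$. If $z_i\in\mathcal D$, then $|\log(1+e_i)-e_i|\le e_i^2/(1+e_i)\prec\eta_i^2$. It remains to show that $n^{-2}\sum_{i,j}\Phi(z_i,z_j)\prec\zeta$, where

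$$\Phi(z,z')=1_{\mathcal D}(z)\{K_b(z-z')/g_b(z)-1\}.$$

The diagonal contributes $O(P_n\eta^2)$. Put

$$\bar\Phi(z')=\int\Phi(z,z')g(z)\,dz=K_b*(1_{\mathcal D}\,g/g_b)(z')-P(\mathcal D).$$

This function is bounded and has mean zero. By (14), $|\bar\Phi|\le C\{b^2+K_b*1_{\mathcal D^c}+P(\mathcal D^c)\}$, so $P\bar\Phi^2\le C(b^4+P\eta^2)$. Bernstein's inequality and (9) give $P_n\bar\Phi\prec\zeta$.

Finally, let $F_i(z)=n^{-1}\sum_{j<i}\Phi(z,z_j)$. The variables

$$d_i=F_i(z_i)-PF_i=n^{-1}\sum_{j<i}\{\Phi(z_i,z_j)-\bar\Phi(z_j)\}$$

are martingale differences. Since $|F_i|\le Cn$, the bound (15) for $F_i(z)$ also holds in every $L^k$ norm, up to a factor $n^{\varepsilon'}$. Minkowski's inequality gives $PF_i\prec P\eta\prec\zeta^{1/2}$. Hence $\sum_id_i^2\prec n\zeta$. Burkholder's inequality, for arbitrarily high moments, gives $n^{-1}\sum_id_i\prec(\zeta/n)^{1/2}\le\zeta$. The terms with $j>i$ are treated by reversing the order. ∎

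### S3 The population identity

Let $\widetilde h$ be $h$ plus independent $N(0,\tau I_q)$ noise. For a unit vector $\gamma$, let $s_{\gamma,\tau}(y,v)$ be the $v$-derivative of the log conditional density of $y$ given $\gamma^{\mathrm T}\widetilde h=v$. For $\theta=(\gamma,\tau,\kappa)$ define

$$v_\theta=\gamma^{\mathrm T}\widetilde h+\kappa s_{\gamma,\tau}(y,\gamma^{\mathrm T}\widetilde h).$$

Let $g_\theta$ be the density of $(y,v_\theta)$, let $\bar g_\theta$ be that of $v_\theta$, and let $f_\theta=g_\theta/\bar g_\theta$. Put

$$\varphi_\theta(y,\widetilde h)=\log f_\theta(y\mid v_\theta)-\frac\kappa2s_{\gamma,\tau}(y,\gamma^{\mathrm T}\widetilde h)^2,\qquad M(\theta)=E\varphi_\theta,$$

$$D_b(\theta)=\int g_\theta\log\frac{K_b*g_\theta}{g_\theta}-\int\bar g_\theta\log\frac{K_b*\bar g_\theta}{\bar g_\theta}.$$

Write $M_0(\gamma)=M(\gamma,0,0)$ and $J(\gamma)=E\,s_{\gamma,0}(y,\gamma^{\mathrm T}h)^2$. Near $\beta_0$ we use the coordinates $\gamma(\vartheta)=(1-|\vartheta|^2)^{1/2}\beta_0+Q\vartheta$.

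Call a smooth function of $(\theta,z)$ *tame* if it and each of its partial derivatives are bounded by a polynomial in $|z|$, uniformly in $\theta$.

**Lemma 3.** *Assume (2), (C1) and (C2). Let $\tau$ and $\kappa$ range over a sufficiently small interval $[0,c]$.*

*(a) The densities $g_\theta$ and $\bar g_\theta$ are uniformly regular, and their logarithms and $\varphi_\theta$ are tame. The function $D_b$ and each of its derivatives are $O(b^4)$.*

*(b) In the $C^2$ norm on the sphere,*

$$M(\gamma,\tau,\kappa)=M_0(\gamma)+\frac{\kappa-\tau}{2}J(\gamma)+O\{(\kappa+\tau)^2\}.\tag{17}$$

*(c) The only maximizers of $M_0$ are $\pm\beta_0$. At $\vartheta=0$,*

$$\nabla_\vartheta\varphi_{(\gamma,0,0)}=S,\qquad \nabla_\vartheta^2M_0=-\mathcal I,\qquad \nabla_\vartheta J=-2\mu.$$

*Proof.* (a) The density $\pi$ of $(y,h)$ satisfies $|\partial^\nu\pi|\le C_\nu\pi$ for every multi-index $\nu$. Gaussian convolution preserves these inequalities and the exponential tail. By the heat equation, $\tau$-derivatives are spatial derivatives. So the density of $(y,\widetilde h)$ is uniformly regular with a tame logarithm.

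This property is preserved by rotations, which can locally be chosen smoothly in $\gamma$. It is also preserved by integrating out coordinates. Indeed, a regular density lies between $ce^{-C|z|}$ and $Ce^{-c|z|}$, so the conditional moments of the removed coordinates grow at most polynomially in the retained ones.

It follows that $s_{\gamma,\tau}$ is tame and is bounded together with each of its $(y,v)$-derivatives. If $\kappa|\partial_vs_{\gamma,\tau}|\le1/2$, the map $(y,v)\mapsto(y,v+\kappa s_{\gamma,\tau})$ is a diffeomorphism with bounded displacement. It and its inverse are tame, with bounded $(y,v)$-derivatives of every positive order. The change of variables formula proves the claims about $g_\theta$, $\bar g_\theta$ and $\varphi_\theta$.

For either density $g$, (14) gives $K_b*g/g=1+b^2\phi$, where $\phi$ is bounded and tame uniformly in small $b$, and $\int g\phi=0$. Thus $\int g\log(K_b*g/g)=\int g\{\log(1+b^2\phi)-b^2\phi\}$. This is $O(b^4)$, and so is each derivative.

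(b) By (a), $M$ is smooth, so it suffices to find its first derivatives at $\tau=\kappa=0$. Since $f_\theta(\cdot\mid v)$ integrates to one, its logarithmic derivative in $\kappa$ at fixed $(y,v)$ has mean zero. Hence

$$\partial_\kappa M=J-J/2=J/2.$$

At $\kappa=0$ we have $M=\int g_\theta\log g_\theta-\int\bar g_\theta\log\bar g_\theta$, and both densities satisfy $\partial_\tau g=\partial_v^2g/2$. Integration by parts gives de Bruijn's identity:

$$\partial_\tau M=-\tfrac12\{E(\partial_v\log g_\theta)^2-E(\partial_v\log\bar g_\theta)^2\}=-J/2.$$

The last equality uses $E(\partial_v\log g_\theta\mid v)=\partial_v\log\bar g_\theta$.

(c) Set $\tau=\kappa=0$. The difference $M_0(\beta_0)-M_0(\gamma)$ is the expected Kullback–Leibler divergence between $f(\cdot\mid V)$ and $f_\theta(\cdot\mid\gamma^{\mathrm T}h)$. If $\gamma\ne\pm\beta_0$, then $(V,\gamma^{\mathrm T}h)$ has a positive density on $\mathbb R^2$. The divergence could then vanish only if $f(\cdot\mid v)$ were free of $v$, which (C2) excludes.

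By (2), $E(Q^{\mathrm T}h\mid y,V)=r(V)$. Differentiating expectations of test functions of $(y,\gamma^{\mathrm T}h)$ therefore gives, at $\vartheta=0$,

$$\nabla_\vartheta g_\theta=-\partial_v(g_\theta r),\qquad \nabla_\vartheta\bar g_\theta=-\partial_v(\bar g_\theta r).$$

Consequently $\nabla_\vartheta\log f_\theta(y\mid v)=-r(v)s(y,v)$ at fixed $(y,v)$. The chain rule gives $\nabla_\vartheta\varphi=S$. The functions $f_\theta(y\mid\gamma^{\mathrm T}h)$ form a smooth family of conditional densities containing the true one, so the information identity gives $\nabla^2_\vartheta M_0=-\mathcal I$. Finally,

$$\nabla_\vartheta\{s_{\gamma,0}(y,\gamma^{\mathrm T}h)\}=-r'(V)s+\{Q^{\mathrm T}h-r(V)\}\partial_vs.$$

Multiplying by $2s$ and taking expectations gives $\nabla_\vartheta J=-2\mu$. ∎

### S4 The criterion on the true loading space

Now let $\tau=\sigma^2/p$ and $\widetilde H=XB/p$. Its rows $\widetilde h_i$ equal $h_i$ plus $N(0,\tau I_q)$ noise. Define

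$$\Lambda(\gamma)=n^{-1}L_\kappa(\widetilde H\gamma),\qquad G_\gamma=\nabla L_\kappa(\widetilde H\gamma),\qquad \mathbf s_\gamma=\{s_{\gamma,\tau}(y_i,\gamma^{\mathrm T}\widetilde h_i)\}_{i\le n}.$$

In this section and the next, all bounds are uniform over $0\le\kappa\le b^2/(2C_K)$.

**Lemma 4.** *Under the conditions of Theorem 1, $\sup_\gamma|\Lambda-M_0|=o_p(1)$ and $\sup_\gamma n^{-1}|G_\gamma-\mathbf s_\gamma|^2=o_p(1)$. The maximizer $\check\beta$ of $\Lambda$ on the hemisphere $\gamma^{\mathrm T}\beta_0\ge0$ satisfies (7). With probability tending to one, on that hemisphere,*

$$\Lambda(\check\beta)-\Lambda(\gamma)\ge c|\gamma-\check\beta|^2.\tag{18}$$

*Proof. Step 1: values.* Fix $\theta$ and put $v^\circ=\widetilde H\gamma+\kappa\mathbf s_\gamma$. The pairs $(y_i,v_i^\circ)$ are independent with density $g_\theta$. Applying Lemma 2 with $m=2$ and $m=1$ gives

$$n^{-1}L(v^\circ)=P_n\log f_\theta(y\mid v_\theta)+D_b(\theta)+O_\prec(\zeta),\qquad n^{-1}|\nabla L(v^\circ)-\mathbf s_\gamma|^2\prec\zeta/b^2.$$

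For the second bound we also used that $\partial_v\log f_\theta(y\mid v_\theta)-s_{\gamma,\tau}$ is tame and vanishes at $\kappa=0$, and that $\kappa^2\le C\zeta/b^2$.

The objective in (4) has gradient $\nabla L(v^\circ)-\mathbf s_\gamma$ at $\delta=\kappa\mathbf s_\gamma$. Strong concavity therefore gives

$$0\le L_\kappa(\widetilde H\gamma)-L(v^\circ)+\frac\kappa2|\mathbf s_\gamma|^2\le\kappa|\nabla L(v^\circ)-\mathbf s_\gamma|^2,$$

$$|G_\gamma-\mathbf s_\gamma|\le2|\nabla L(v^\circ)-\mathbf s_\gamma|.$$

Both statements are trivial at $\kappa=0$. With a net argument, they prove the claim about $G_\gamma$ and show that

$$\mathrm{Rem}(\gamma)=\Lambda(\gamma)-P_n\varphi_\theta-D_b(\theta)$$

satisfies $\sup|\mathrm{Rem}|\prec\zeta$.

*Step 2: derivatives.* By (10), Lemma 3(a) and $\max_i(|y_i|+|\widetilde h_i|)\prec1$, the $k$th derivative of $\mathrm{Rem}$ along great circles is uniformly $O_\prec(b^{-k})$. The Landau–Kolmogorov inequality[20] states that, for a smooth function $F$ on $\mathbb R$ and $0<j<k$,

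$$\|F^{(j)}\|_\infty\le C_k\|F\|_\infty^{1-j/k}\|F^{(k)}\|_\infty^{j/k}.$$

Apply it along each great circle. Since $k$ is arbitrary and $\zeta\ge1/n$, we obtain

$$\sup|\nabla\mathrm{Rem}|\prec\zeta/b,\qquad \sup\|\nabla^2\mathrm{Rem}\|\prec\zeta/b^2.\tag{19}$$

*Step 3: the maximizer.* We have $\Lambda=M+(P_n-P)\varphi_\theta+D_b+\mathrm{Rem}$. Tame functions have bounded moments of every order. By Rosenthal's inequality and a net argument, $(P_n-P)\varphi_\theta$ and each of its $(\gamma,\kappa)$-derivatives are uniformly $O_\prec(n^{-1/2})$. With (9), (17) and (19), this gives

$$\|\Lambda-M_0\|_{C^2}=O_p(b^2).$$

By Lemma 3(c), $\check\beta$ is consistent and (18) holds.

In $(P_n-P)\nabla_\vartheta\varphi_\theta$ at $\vartheta=0$, replacing $\kappa$ by $0$ causes an error $O_\prec(b^2n^{-1/2})$. Also, $\nabla_\vartheta\varphi_{(\beta_0,\tau,0)}(y,\widetilde h)\to S$ in $L^2$ as $\tau\to0$. Using (9), (17) and (19) again,

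$$\nabla_\vartheta\Lambda|_{\vartheta=0}=P_nS+(\tau-\kappa)\mu+o_p(n^{-1/2})=O_p(b^2).$$

The Hessian at $\vartheta$ is $-\mathcal I+O_p(|\vartheta|+b^2)$. Thus the maximizing coordinate is $O_p(b^2)$, and it equals $\mathcal I^{-1}\nabla_\vartheta\Lambda|_{\vartheta=0}+O_p(b^4)$. Since $b^4=o(n^{-1/2})$, (7) follows for $\check\beta$. ∎

### S5 Proof of Theorem 1

It remains to account for the estimated loadings. Complete $U=B/\sqrt p$ to an orthogonal matrix $(U,U_\perp)$. Then

$$X/\sqrt p=\widetilde HU^{\mathrm T}+\sqrt\tau\,\Xi U_\perp^{\mathrm T},$$

where $\Xi$ has independent standard normal entries and is independent of the responses and of $\widetilde H$. Put $\xi(\gamma)=|\widetilde H^{\mathrm T}G_\gamma|/n$. All statements below hold with probability tending to one.

*Step 1: Gaussian bounds.* The eigenvalues of $\widetilde H^{\mathrm T}\widetilde H/n$ lie in $[c,C]$. Standard bounds for Gaussian matrices give $\|\Xi\|\le C(\sqrt n+\sqrt p)$ and $\|\Xi^{\mathrm T}\widetilde H\|\le C\sqrt{np}$. Lemma 4 gives $|G_\gamma|\le C\sqrt n$, so $\xi\le C$. We claim that, uniformly in $\gamma$,

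$$|\Xi^{\mathrm T}G_\gamma|\le C\sqrt{np},\qquad |\widetilde H^{\mathrm T}\Xi\Xi^{\mathrm T}G_\gamma|\le np\{C\xi(\gamma)+o(1)\}.\tag{20}$$

The vector $G_\gamma$ is independent of $\Xi$, so the first bound is a chi-squared tail bound.

For the second, split $G_\gamma$ into its projection on the columns of $\widetilde H$ and a remainder $G^\perp$. The projection contributes at most $Cnp\,\xi(\gamma)$. Given the responses, $\widetilde H$ and $\Xi^{\mathrm T}\widetilde H$, the vector $\widetilde H^{\mathrm T}\Xi\Xi^{\mathrm T}G^\perp\in\mathbb R^q$ is centered Gaussian with standard deviations at most $Cn\sqrt p$. Since $p\ge n^{1/4}$ for large $n$, the tail probabilities in both bounds allow a polynomial net in $(\gamma,\kappa)$. This proves (20).

*Step 2: the principal subspace.* In the basis $(U,U_\perp)$,

$$\frac{X^{\mathrm T}X}{p}=\begin{pmatrix}\widetilde H^{\mathrm T}\widetilde H&\sqrt\tau\,\widetilde H^{\mathrm T}\Xi\\ \sqrt\tau\,\Xi^{\mathrm T}\widetilde H&\tau\,\Xi^{\mathrm T}\Xi\end{pmatrix}.$$

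The off-diagonal blocks have norm $O(\sqrt n)$, and the lower right block has norm $O(n/p+1)=o(n)$. The eigenvalues of this matrix therefore satisfy $\lambda_q-\lambda_{q+1}\ge cn$.

Apply the Davis–Kahan theorem with the off-diagonal blocks as the perturbation. It shows that the principal subspace is $\mathcal U=\{(U+U_\perp T)\gamma:\gamma\in\mathbb R^q\}$ for a matrix $T$ with $\|T\|\le Cn^{-1/2}$. Invariance of $\mathcal U$ means that

$$\sqrt\tau\,\Xi^{\mathrm T}\widetilde H+\tau\,\Xi^{\mathrm T}\Xi T=T(\widetilde H^{\mathrm T}\widetilde H+\sqrt\tau\,\widetilde H^{\mathrm T}\Xi T).$$

Hence $\|T-T_0\|=o(n^{-1/2})$, where $T_0=\sqrt\tau\,\Xi^{\mathrm T}\widetilde H(\widetilde H^{\mathrm T}\widetilde H)^{-1}$.

Let $\widehat\Pi$ be the projection onto $\mathcal U$, and let $\rho$ be the distance from a unit vector $a$ to $\mathcal U$. If $\Pi$ is a rank-$q$ projection with $\Pi a=a$, then

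$$\operatorname{tr}\{X^{\mathrm T}X(\widehat\Pi-\Pi)\}\ge p(\lambda_q-\lambda_{q+1})\operatorname{tr}\{\Pi(I-\widehat\Pi)\}\ge cnp\rho^2.$$

For $\kappa>0$ this gives

$$wR(a)\ge cn\rho^2/\kappa.\tag{21}$$

Compare $\widehat a$ in (5) with the nearest unit vector in $\mathcal U$. By (10), (21) and $\|X\|\le C\sqrt{np}$, we get $cn\widehat\rho^{\,2}/\kappa\le Cn\widehat\rho/b$. Thus $\widehat\rho\le Cb$. For $\kappa=0$ we have $\widehat\rho=0$ by definition.

*Step 3: comparison of the two criteria.* Let $a$ be a unit vector with $\rho\le Cb$, and write $a=(1-|t|^2)^{1/2}U\gamma+U_\perp t$ with $|\gamma|=1$. Step 2 gives

$$|t|\le C(\rho+n^{-1/2}),\qquad |t-T_0\gamma|\le2\rho+o(n^{-1/2}).\tag{22}$$

Put

$$\Delta=Xa/\sqrt p-\widetilde H\gamma=\{(1-|t|^2)^{1/2}-1\}\widetilde H\gamma+\sqrt\tau\,\Xi t.$$

Writing $t=T_0\gamma+(t-T_0\gamma)$ and using (20) and (22),

$$|G_\gamma^{\mathrm T}\Delta|\le C\xi(\gamma)+C\sqrt n\rho+Cn\rho^2+o(1).$$

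Since $\rho\le Cb$, $pb^2\to\infty$ and $nb^2\to\infty$,

$$b^{-2}|\Delta|^2\le Cb^{-2}\{n|t|^4+(n/p+1)|t|^2\}\le Cn\rho^2+o(1).\tag{23}$$

By (21), $C\sqrt n\rho+Cn\rho^2\le wR(a)/2+O(\kappa)$. Taylor's theorem and (10) now give

$$|L_\kappa(Xa/\sqrt p)-n\Lambda(\gamma)|\le C\xi(\gamma)+\tfrac12wR(a)+o(1).\tag{24}$$

*Step 4: conclusion.* For $a=\widehat a$, the vector $\gamma$ in Step 3 is $\widehat\beta_w$. Compare $\widehat a$ in (5) with the unit vector proportional to $(U+U_\perp T)\check\beta$, for which $R=0$. By (18) and (24),

$$cn|\widehat\beta_w-\check\beta|^2+\tfrac12wR(\widehat a)\le C\{\xi(\widehat\beta_w)+\xi(\check\beta)\}+o(1).\tag{25}$$

The right side is bounded, so $\widehat\beta_w$ is consistent.

By Lemma 4 and a uniform law of large numbers, $\xi(\gamma)\to|E\{h\,s_{\gamma,0}(y,\gamma^{\mathrm T}h)\}|$ uniformly. The limit is continuous, and it vanishes at $\beta_0$ because $E\{s(y,V)\mid h\}=0$. The right side of (25) is therefore $o_p(1)$. Hence $\widehat\beta_w-\check\beta=o_p(n^{-1/2})$, and Lemma 4 proves (7).

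We also obtain $wR(\widehat a)=o_p(1)$. By (21) and (22), $\widehat\rho=o_p(n^{-1/2})$ and $\widehat t=T_0\beta_0+o_p(n^{-1/2})$. Since $p\widehat\alpha_w=\sqrt p\,\widehat a$, the second assertion holds with $Z=\sqrt p\,U_\perp T_0\beta_0$. ∎

For later use, let $\widehat G=\nabla L_\kappa(X\widehat a/\sqrt p)$. By (10) and (23),

$$|\widehat G|\le C\sqrt n+Cb^{-2}|\Delta|=O_p(\sqrt n).\tag{26}$$

### S6 Proof of Theorem 2

Part (b) follows from (7) and the central limit theorem. So does part (a) for $w=1/(2\sigma^2)$, which belongs to $\mathcal W_n$ for large $n$.

Now consider $\widehat w$. It exists because $\mathrm{RSS}_0>0$ almost surely, so that (6) tends to $-\infty$ as $w\to\infty$. Multiplying any rank-$q$ fit by $U_\perp$ gives the lower bound below, and using the true loadings gives the upper bound:

$$\sigma^2(\|\Xi\|_F^2-q\|\Xi\|^2)\le\mathrm{RSS}_0\le\sigma^2\|\Xi\|_F^2.$$

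The residual sum of squares of a supervised fit is $\mathrm{RSS}(w)=\mathrm{RSS}_0+R(\widehat a)+p\kappa^2|\widehat G|^2$. By (26) and $wR(\widehat a)=o_p(1)$, uniformly over $\mathcal W_n$,

$$\frac{\mathrm{RSS}(w)}{np}=\sigma^2+O_p(p^{-1}+n^{-1}+\kappa^2).\tag{27}$$

The weight $\widehat w$ and its fit jointly maximize $l_w+(np/2)\log w$. Holding that fit fixed, $\widehat w$ maximizes $-w\,\mathrm{RSS}(\widehat w)+(np/2)\log w$ over $\mathcal W_n$. By (27), the unconstrained maximizer of this function tends to $1/(2\sigma^2)$, while the lower endpoint of $\mathcal W_n$ tends to zero. So $1/(2\widehat w)=\mathrm{RSS}(\widehat w)/(np)$ with probability tending to one.

It follows that $\kappa=O_p(1/p)$ at $\widehat w$, and (27) gives $\sigma^2-1/(2\widehat w)=O_p(p^{-1}+n^{-1})$. Expansion (7) is uniform in $w$, so it applies at $\widehat w$. Its bias term is $O_p\{p^{-2}+(np)^{-1}\}=o_p(n^{-1/2})$, because $p^{-2}=o(b^4)$. ∎

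### S7 Proof of Theorem 3

(a) We have $L(\widehat H\widehat\gamma)=L_\kappa(X\widehat a/\sqrt p)+\kappa|\widehat G|^2/2$. By (24), (26) and Lemma 4, this equals $nM_0(\beta_0)+o_p(n)$, and $M_0(\beta_0)=E\log f(y\mid V)$.

(b) We write part of each response into the fine digits of its factor score, as in the quantization index modulation of Chen and Wornell[21].

Let $[t]=\lfloor t/b\rfloor$, and let $\mathsf H$ denote entropy under the empirical distribution of the subjects. The first bound in (11) gives

$$n^{-1}\mathcal E_2\ge-\mathsf H([y],[v])-2\log b-C.$$

By Jensen's inequality and the second bound in (11), $n^{-1}\sum_i\log(\sum_jk_{ij}/n_i)\le C$. Therefore

$$n^{-1}\mathcal E_1\le-\mathsf H([v])-\log b+C.$$

Consequently, for every $v\in\mathbb R^n$,

$$n^{-1}L(v)\ge-\mathsf H([y]\mid[v])-\log b-C.\tag{28}$$

The assumption on $w$ says that $b^2\le\kappa\le1$. Put $N=\lceil\sqrt\kappa/b\rceil$, so that $\sqrt\kappa\le Nb\le2\sqrt\kappa$. Given $v$, choose $\delta_i\in\{0,b,\dots,(N-1)b\}$ such that

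$$[v_i+\delta_i]\equiv[y_i]\pmod N.$$

The cost of this displacement is $|\delta|^2/(2\kappa)\le2n$. The values $[v_i+\delta_i]$ and $\lfloor y_i/(Nb)\rfloor$ together determine $[y_i]$. Comparison with a two-sided geometric law shows that an integer variable $Y$ has entropy at most $\log(1+E|Y|)+C$. Since $Nb\le2$, we obtain

$$\mathsf H([y]\mid[v+\delta])\le\mathsf H(\lfloor y/(Nb)\rfloor)\le-\log(Nb)+\log(1+P_n|y|)+C.$$

By (28), for every $v$,

$$n^{-1}L_\kappa(v)\ge\log N-\log(1+P_n|y|)-C\ge\tfrac12\log(\kappa/b^2)-\log(1+P_n|y|)-C.$$

Finally, take a unit vector $a$ in a principal subspace, so that $R(a)=0$. By Proposition 1,

$$L(\widehat H\widehat\gamma)\ge\max l_w+w\,\mathrm{RSS}_0\ge L_\kappa(Xa/\sqrt p).$$

This proves (b). ∎
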